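# Private Autoregressive Learning in Polynomial Time: Near-Optimal Oracle Bounds and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn an autoregressive linear model with $d$ parameters from $n$ sequences of length $H$, when differential privacy must protect each whole sequence. The guarantees of standard efficient methods deteriorate polynomially in $H$, and the exponential mechanism avoids this loss at a computational cost exponential in $d$. We show that neither cost is necessary. For bounded logits and arbitrary prompts and features, we give a polynomial-time $(\varepsilon,\delta)$-private learner whose sequence-level squared Hellinger error is $\widetilde O(d/(\varepsilon n))$ plus a constant multiple of the best joint KL divergence in the class. The horizon and the feature norms enter only through logarithms, and a lower bound matches the rate up to logarithmic factors. The main tool is a randomized procedure that discards influential records. It may make $\widetilde O(d)$ adaptive deletions, yet their privacy costs telescope, so a data-dependent preconditioner can be used without being released. The same result covers linear and bounded-logit softmax regression with arbitrary covariates.

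## 1 Introduction

Language models are often fine-tuned on sensitive text. The object to protect is then a whole document or conversation. A long record gives the learner many tokens, but it also gives one person a large influence on the likelihood.

The standard theoretical model for this task is the autoregressive linear model, in which each token is drawn from a softmax over fixed features. Without privacy, and when the model is well specified, maximum likelihood runs in polynomial time and has squared Hellinger error $\widetilde O(d/n)$ on whole sequences (Foster et al., 2024; Rohatgi et al., 2025). We seek a private counterpart of the form

$$
\mathbb E\,D_{\mathrm H}^2(P^{\pi^\star},P^{\hat\pi})\ \le\ \underbrace{C_{\rm apx}\inf_{\theta}\mathrm{KL}(P^{\pi^\star}\|P^{\pi_\theta})}_{\text{approximation}}\ +\ \underbrace{C_{\rm est}\,\frac{d}{\varepsilon n}}_{\text{private estimation}} .
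$$

Misspecification is measured in joint KL, which permits a horizon-free $C_{\rm apx}$ (Xu et al., 2026). If it is measured in Hellinger distance, efficient proper learners lose a factor $\sqrt H$ even without privacy (Jiang et al., 2026). Our question is the following.

> *Can a polynomial-time private learner have sample complexity nearly linear in $d$ and only polylogarithmic in $H$, with no assumption on the distribution of the features?*

One line of work gives general private learners. Noisy gradient methods (Bassily et al., 2014) pay for the Lipschitz constant of the sequence loss, which is of order $HB$ for features of norm $B$. User-level methods (Levy et al., 2021; Asi and Liu, 2024) reduce $H$ to $\sqrt H$ when the items in a record are i.i.d. Selection from a cover (McSherry and Talwar, 2007; Bun et al., 2019) has only logarithmic dependence on $HB$, but takes time exponential in $d$.

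A second line removes dependence on scale by adapting to the geometry of the data. Chen et al. (2025) handle arbitrary covariates by privately releasing a $d\times d$ normalizing matrix. This route is expensive in the dimension: releasing even a Gaussian covariance to constant spectral accuracy takes about $d^{3/2}/\varepsilon$ samples (Narayanan, 2024). Brown et al. (2023) and Kuditipudi et al. (2023) avoid such a release in mean estimation. For least squares, nearly linear sample complexity is known when all leverages and residuals are small (Brown et al., 2024) or the covariates are Gaussian (Anderson et al., 2025). These conditions fail for general prompts, where order $d$ records can have large leverage. To our knowledge, the question above was open.

| Method | Privacy term, up to logarithms | Time |
|---|---|---|
| Noisy gradient descent | $HB\sqrt d/(\varepsilon n)$ | polynomial |
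| User-level methods (i.i.d. tokens) | $B\sqrt{Hd}/(\varepsilon n)$ | polynomial |
| Selection from a cover | free of $H$ and $B$ | exponential in $d$ |
| **Theorem 3.1** | $d/(\varepsilon n)$ | polynomial |
| **Theorem 4.1** (lower bound, $B^2H\ge d$) | $d/(\varepsilon n)$ | any |

*Table 1. The sequence-level cost of privacy. The first two rows bound the excess log-loss.*

### 1.1 Main Results and Takeaways

- **A private oracle inequality.** For constant logit bounds, a polynomial-time learner achieves constant $C_{\rm apx}$ and polylogarithmic $C_{\rm est}$ (Theorem 3.1). The error bound does not depend on the vocabulary size.
- **Private preconditioning from nearly linear data.** This follows from a theorem about smooth convex losses (Theorem 3.2), which also covers regression with arbitrary covariates.
- **A matching lower bound.** The rate $d/(\varepsilon n)$ is necessary even with unlimited computation (Theorem 4.1).
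- **Rollout guarantees.** The bound controls the expected reward of the generated sequences (Section 5).

## 2 Problem Setting

A record is $z=(x,a_1,\dots,a_H)$, where $x$ is a prompt and the tokens $a_h$ lie in a finite set $\mathcal A$. Write $z_{<h}=(x,a_1,\dots,a_{h-1})$. A policy $\pi$ and the unknown prompt distribution determine a law $P^\pi$ on records. We observe $n$ independent records from $P^{\pi^\star}$, where $\pi^\star$ is arbitrary.

Given a public reference policy and a public feature map, the model class is

$$
\pi_\theta(a\mid z_{<h})\ \propto\ \pi^{\rm ref}(a\mid z_{<h})\exp\langle\theta,\phi(z_{<h},a)\rangle,\qquad \theta\in\Theta\subset\mathbb R^d .
$$

**Assumption 1 (Bounded logits).** For known $b,B\ge1$ and every $\theta\in\Theta$, we have $\|\theta\|\le1$, $\|\phi\|\le B$ and $|\langle\theta,\phi\rangle|\le b$.

We take $\phi(z_{<h},\cdot)$ to have mean zero under $\pi^{\rm ref}$. Centering leaves the model unchanged and at most doubles $b$ and $B$. Our learner returns $\hat\theta\in\mathbb R^d$ and uses the policy $\tilde\pi_{\hat\theta}$, defined by the formula above with the logits clipped to $[-b,b]$. For $\theta\in\Theta$ we have $\tilde\pi_\theta=\pi_\theta$.

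**Privacy.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\varepsilon\Pr[\mathcal M(\tilde{\mathcal D})\in O]+\delta$ for all events $O$ and all datasets that differ in one record. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Notation and computation.** We write $D_{\mathrm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$, and $\|v\|_M^2=v^\top Mv$. Running times count operations on real numbers. These include Gaussian sampling and solving a monotone scalar equation, which bisection does to any precision.

## 3 Upper Bounds for Private Autoregressive Learning

### 3.1 Constant Approximation and Nearly Horizon-Free Estimation

**Theorem 3.1.** Under Assumption 1, there is an $(\varepsilon,\delta)$-private algorithm with running time $\mathrm{poly}(n,d,H,|\mathcal A|,e^b,\log(B/\delta))$ such that, for every $\pi^\star$ and every prompt distribution,

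$$
\mathbb E\,D_{\mathrm H}^2\big(P^{\pi^\star},P^{\tilde\pi_{\hat\theta}}\big)\le e^{O(b)}\left[\inf_{\theta\in\Theta}\mathrm{KL}(P^{\pi^\star}\|P^{\pi_\theta})+\frac{d\log^8(2ndHB/\delta)}{\varepsilon n}\right].
$$

We derive this from a statement that does not mention sequences. Suppose each record $z$ determines a differentiable convex loss $\ell_z$ on $\mathbb R^d$ and a matrix $M(z)\succeq0$. Assume $\operatorname{tr}M(z)\le\Lambda$ for a known $\Lambda\ge1$, and

$$
\ell_z(\theta+v)\le\ell_z(\theta)+\langle\nabla\ell_z(\theta),v\rangle+\tfrac12\|v\|_{M(z)}^2\qquad\text{for all }\theta,v. \tag{1}
$$

Fix known $\mu\in(0,1/8]$ and $\beta\in(0,1]$. Call a pair $(\bar P,\bar\theta)$ with $\|\bar\theta\|\le1$ *regular* if, for all $v$,

$$
\mathbb E_{\bar P}\exp\big(\langle v,\nabla\ell_z(\bar\theta)\rangle-\tfrac14\|v\|_{M(z)}^2\big)\le1, \tag{2}
$$

$$
\mathbb E_{\bar P}\exp\big(\beta\,[\mu\|v\|_{M(z)}^2-\ell_z(\bar\theta+v)+\ell_z(\bar\theta)]\big)\le1. \tag{3}
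$$

From now on, $\lesssim$ hides factors polynomial in $1/\mu$ and $1/\beta$.

**Theorem 3.2.** The algorithm of Section 3.2 is $(\varepsilon,\delta)$-private. If the records are i.i.d. from any law $P^\star$, then for every regular pair $(\bar P,\bar\theta)$,

$$
\mathbb E\,\mathcal R(\hat\theta)\lesssim\mathrm{KL}(P^\star\|\bar P)+\frac{d\log^8(2nd\Lambda/\delta)}{\varepsilon n},\qquad \mathcal R(\theta):=\mathbb E_{z\sim\bar P}\min\{1,\|\theta-\bar\theta\|_{M(z)}^2\}.
$$

For example, linear regression with conditionally $1$-sub-Gaussian noise satisfies (1)–(3) with $\ell_z=\frac12(y-\langle x,\theta\rangle)^2$, $M=2xx^\top$, $\mu=1/8$ and $\beta=1/2$. The only condition on the covariates is a norm bound, which enters logarithmically.

### 3.2 Private Preconditioning via Randomized Peeling

Choose sufficiently large constants $C_1,C_2$ and then $C_0$, all polynomial in $1/\mu$ and $1/\beta$. Set

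$$
L=\Big\lceil C_0\log\frac{2nd\Lambda}{\delta}\Big\rceil,\qquad \lambda=\frac1{C_1L^5},\qquad T=\Big\lceil\frac{2L}\mu\Big\rceil,\qquad R_t^2=\frac{C_2L}{\lambda}\Big(1-\frac\mu2\Big)^{t-T}.
$$

The algorithm keeps each record independently with probability $q=\varepsilon/(10^4L)$. It then runs the following procedure on the kept records $j=1,\dots,m$, with losses $\ell_j$ and matrices $M_j$.

**Procedure PEEL.** A record is *active*, *fading* or *deleted*. Initially $t=0$, $\theta_0=0$, and every record is active, with weight $w_j=1$ and counter $c_j=0$. A dummy record with $M_0=(\Lambda/\lambda)I$ and $w_0=1$ starts out fading. In each round, put

$$
A=I+\sum_{j\ge0}w_jM_j,\qquad\tau_j=\operatorname{tr}(A^{-1}M_j),
$$

and perform three steps.

1. **Screen.** Each active $j$ independently starts fading with probability $X_j^L/(1+X_j^L)$, where $X_j=\max\{\frac12,\ \tau_j/\lambda,\ c_j\}$.

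2. **Draw.** If no record is fading, then with probability $1/L$ hold a draw as follows. For active $j$ let $g_j=\nabla\ell_j(\theta_t)$, and put
$$
s=-A^{-1}\Big(\theta_t+\sum_{j\text{ active}}g_j\Big),\qquad Y_j=\max\Big\{\frac12,\ \frac{\|s\|_{M_j}}{R_t},\ \frac{\|g_j\|_{A^{-1}}}{\sqrt\lambda R_t}\Big\},\qquad Y_{\rm step}=1 .
$$
Choose an outcome $o$, either an active record or "step", with probability proportional to $Y_o^L$.
   - If $o=\text{step}$, sample $\theta_{t+1}\sim\mathcal N(\theta_t+s,R_t^2A^{-1})$ and increase $t$. If now $t=T$, return $\theta_T$.
   - If $o=j$, let $v=A^{-1}g_j/\|g_j\|_{A^{-1}}$, or $v=0$ if $g_j=0$. Add $\|v\|_{M_l}^2$ to $c_l$ for every active $l$. Then $j$ starts fading.

3. **Fade.** Halve the weight of every fading record. At its $L$-th halving, set the weight to zero and delete the record.

If $N=2(n+T)L^2$ rounds pass without an output, return $0$. The running time is therefore polynomial.

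**Core proof ideas.** A Gaussian step hides a record if that record has small leverage $\tau_j$, a small gradient, and a small displacement $\|s\|_{M_j}$. The difficulty is that deleting offending records creates new ones. The cascade can have length of order $d$, and ordinary composition over its steps would cost a factor $\sqrt d$.

We instead expand the likelihood ratio of the whole deletion sequence by the chain rule. The effect of record $i$ on the leverage of record $j$ is governed by $\operatorname{tr}(M_iA^{-1}M_jA^{-1})$. This expression is symmetric, so it also measures how much the leverage of $i$ grows when $j$ is removed. The costs charged to $i$ therefore telescope. The effect of $i$ on the gradient scores has no such symmetry. The counter $c_i$ records that effect and removes $i$ before it becomes large.

Gradual fading keeps all weighted leverages small while a group of records is removed. Draws are rare so that a round spent on $i$ looks like an idle round in the run without $i$.

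**Relation to earlier techniques.** Charging a long sequence of exponential mechanisms to a telescoping quantity goes back to private set cover (Gupta et al., 2010). The counters resemble individual privacy filters (Feldman and Zrnic, 2021), although ours depend on other records and must themselves be protected. Subsampling turns a one-sided likelihood bound into privacy, as in the parity learner of Kasiviswanathan et al. (2011). Noise shaped by an unreleased matrix is used by Brown et al. (2023, 2024). Counting outliers by a volume argument follows Dunagan and Vempala (2004).

## 4 Lower Bounds for Private Autoregressive Learning

**Theorem 4.1.** Suppose $B^2H\ge d$ and $\delta\le\varepsilon$. There are a prompt distribution and a binary-token model satisfying Assumption 1 with $b=1$ such that every $(\varepsilon,\delta)$-private learner, proper or not, has

$$
\sup_{\theta\in\Theta}\mathbb E\,D_{\mathrm H}^2(P^{\pi_\theta},P^{\hat\pi})\ge\frac1{24}\min\Big\{1,\frac d{6\varepsilon n}\Big\}.
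$$

The proof is a standard private Assouad argument (compare Acharya et al., 2021). Together with Theorem 3.1, it determines the minimax rate for constant $b$ up to logarithms, and shows that this rate is attainable in polynomial time. The condition $B^2H\ge d$ is exactly the regime in which $d/(\varepsilon n)$ is at most the user-level rate in Table 1.

## 5 From Hellinger Guarantees to Policy Learning Bounds

For a reward $r(z)\in[0,1]$, let $J_r(\pi)=\mathbb E_{P^\pi}r$. Write $D_{\mathrm H}$ for the distance between $P^{\pi^\star}$ and $P^{\hat\pi}$. Total variation is at most $D_{\mathrm H}$, and $|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Qf}|\le D_{\mathrm H}(P,Q)$ for $f\in[0,1]$. Hence, simultaneously for all rewards,

$$
J_r(\pi^\star)-J_r(\hat\pi)\le D_{\mathrm H},\qquad 1-J_r(\hat\pi)\le2\big(1-J_r(\pi^\star)\big)+2D_{\mathrm H}^2 .
$$

In the well-specified case, the private policy thus has expected regret $\widetilde O(\sqrt{d/(\varepsilon n)})$. Its expected failure rate is at most twice that of the demonstrator, plus $\widetilde O(d/(\varepsilon n))$.

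## 6 Conclusion

For autoregressive linear models with bounded logits, protecting whole sequences costs only polylogarithmic factors in their length. The minimax squared Hellinger rate can be reached in polynomial time, up to logarithms. Whether the same holds under pure differential privac, or with polynomial dependence on the logit bound, remains open.

## A Proof of Theorem 3.2 (Main Upper Bound)

We establish invariants of PEEL, then privacy, then accuracy. In the inequalities used to choose $C_1$ and $C_2$, the hidden factors do not depend on $C_0,C_1,C_2$. We take $C_0$ large enough that

$$
2^{1-L}(n\Lambda+\Lambda/\lambda)\le1,\qquad 100\,n^2N(2/3)^L\le\delta. \tag{4}
$$

In particular, $I\preceq A\preceq e^LI$ in every round.

### A.1 Typical runs

Call a run *typical* if the following hold.

- **(T1)** No record starts fading through a score, $X_j$ or $Y_j$, equal to $1/2$.
- **(T2)** Every active record with $X_j>2$ starts fading in Screen.
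- **(T3)** Every draw returns an outcome with $Y_o\ge Y/2$, where $Y=\max_oY_o$.
- **(T4)** Every Gaussian step has $\|\theta_{t+1}-\theta_t-s\|_A^2\le5dLR_t^2$.
- **(T5)** The index $t$ reaches $T$ within $N$ rounds.

A given round violates (T1)–(T3) with probability at most $3(n+1)2^{-L}$. By the chi-square tail bound, it violates (T4) with probability at most $e^{-L}$.

For (T5), at most $(n+1)L$ rounds contain a fading record, and there are at most $n+T$ draws. The wait for a draw exceeds $L^2$ eligible rounds with probability at most $e^{-L}$. By (4), on every dataset the run is atypical with probability at most $\delta/(4n)$.

**Lemma A.1.** Up to the first violation of (T2), we have $w_j\tau_j\le4\lambda$ and $c_j\le3$ for all $j\ge1$.

*Proof.* Initially $\tau_j\le\lambda$ because of the dummy record. By (4), the records whose weights are set to zero in a round contribute at most $I$ to $A$. Hence the next matrix is at least $A/2$.

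It follows that $w_j\tau_j$ never increases for a fading record. A record that survives Screen has $\tau_j\le2\lambda$, so its next leverage is at most $4\lambda$. It also has $c_j\le2$, and a draw adds at most $\tau_j\le1$ to this counter. ∎

### A.2 Privacy

**Proposition A.2.** Let $\mathcal D'=\mathcal D\cup\{i\}$ have at most $n$ records. For every event $O$,

$$
\Pr[\mathrm{PEEL}(\mathcal D')\in O]\le5000L\,\Pr[\mathrm{PEEL}(\mathcal D)\in O]+\delta .
$$

*Proof.* A transcript lists the outcomes of all coins and draws, together with the iterates $\theta_t$. Let $\mathbb P$ be its law on $\mathcal D'$.

The *visible part* of a transcript is obtained by erasing the screening coins of $i$ and replacing "$i$ is drawn" by "no draw". It is a legal transcript for $\mathcal D$ and has the same output. Primes denote quantities in the run on $\mathcal D'$. Unprimed quantities are computed on $\mathcal D$ from the visible part. The two runs share the iterates and all weights other than $w_i$.

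Define a second law $\mathbb Q$ on transcripts as follows.

- Visible outcomes are generated as in the run on $\mathcal D$.
- The screening coins of $i$ are generated as under $\mathbb P$.
- If the visible outcome of Draw is "no draw", declare $i$ drawn with probability $h/L$. Here $h$ is the conditional probability under $\mathbb P$ that $i$ is drawn at this step.

If the transcript becomes impossible for $\mathcal D'$, continue with visible outcomes only. Under $\mathbb Q$, the visible part has exactly the law of the run on $\mathcal D$. It therefore suffices to show that $d\mathbb P/d\mathbb Q\le5000L$ with $\mathbb P$-probability at least $1-\delta$.

This ratio is a product of conditional ratios. We work under $\mathbb P$ and stop all processes at the first violation of typicality. By Lemma A.1,

$$
A'=A+w_iM_i,\qquad A'/2\preceq A\preceq A',\qquad w_i\operatorname{tr}(A^{-1}M_i)\le8\lambda. \tag{5}
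$$

**Step 1: rounds with no visible draw.** There are three sources of ratios different from one.

- Record $i$ is the only fading record in at most $L$ rounds. These contribute at most $(1-1/L)^{-L}\le4$.
- Drawing $i$ contributes $L/(1-1/L)\le2L$, and happens at most once.
- An eligible round in which $i$ is active and no draw occurs contributes $(1-h/L)^{-1}\le e^{2h/L}$.

The process $\mathbf 1\{i\text{ not yet drawn}\}\prod(1-h)^{-1}$ is a nonnegative martingale. By Ville's inequality, the sum of $h$ over rounds of the third kind is at most $L$, except with probability $e^{-L}$. The total contribution of Step 1 is then at most $8e^2L$.

**Step 2: the effect of $i$ on the scores.** For active $j\ne i$ and $W\succeq0$, define

$$
f_j(W)=\frac{\operatorname{tr}(WA^{-1}M_jA^{-1})}{\operatorname{tr}(WA^{-1})}\in[0,1],\qquad f_j(0)=0 .
$$

By Lemma D.2, for each fixed $W$ these numbers sum to at most $3L$, when each is evaluated in the round where $j$ starts fading.

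*Draw scores.* Consider a draw at which $i$ is active. Draws after the deletion of $i$ have identical scores in the two runs. We have

$$
s-s'=A^{-1}(g_i+M_is'),\qquad\|g_i\|_{A^{-1}}^2\le2\lambda R_t^2Y'^2,\qquad\|s'\|_{M_i}^2\le R_t^2Y'^2 .
$$

Since $(M_is')(M_is')^\top\preceq\|s'\|_{M_i}^2M_i$, it follows from (5) that

$$
\|s-s'\|_A^2\lesssim\lambda R_t^2Y'^2,\qquad\|s-s'\|_{M_j}^2\lesssim\lambda R_t^2Y'^2\big(f_j(M_i)+f_j(g_ig_i^\top)\big). \tag{6}
$$

Next let $v,v'$ be the vectors that the two runs would use if $j$ were drawn, and set $a_j=\|v'\|_{M_i}^2\le4\lambda$. Assume $g_j\ne0$, since otherwise there is nothing to compare. Put $u=A^{-1}g_j/\|g_j\|_{A'^{-1}}$. Then $u-v'=A^{-1}M_iv'$, so $\|u-v'\|_A^2\le8\lambda a_j$ and

$$
\frac{\|g_j\|_{A^{-1}}^2}{\|g_j\|_{A'^{-1}}^2}=\|u\|_A^2=1+a_j+\|u-v'\|_A^2\in[1,1+2a_j]. \tag{7}
$$

Because $v=u/\|u\|_A$ and $a_j^2\le4\lambda a_j$, we obtain

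$$
\|v-v'\|_A^2\lesssim\lambda a_j. \tag{8}
$$

Equations (6) and (7) give

$$
|Y_j-Y_j'|^2\lesssim\lambda Y'^2\big(f_j(M_i)+f_j(g_ig_i^\top)+a_j\big). \tag{9}
$$

When $j$ is drawn, $a_j$ is exactly the amount added to $c_i'$. By Lemma A.1, the $a_j$ of the drawn records sum to at most $3$.

*Screening scores.* Let $e_j$ be the sum of $\|v-v'\|_{M_j}^2$ over the visible record draws so far at which $j$ was active. The active matrices sum to at most $A$, so (8) gives $\sum_je_j\lesssim\lambda$.

If $i$ has been drawn, let $p_j$ be the amount that this draw added to $c_j'$. Otherwise let $p_j=0$. Then $p_j\le4\lambda$ and $\sum_jp_j\le1$, so $\sum_jp_j^2\le4\lambda$. The triangle inequality gives $|\sqrt{c_j'-p_j}-\sqrt{c_j}|\le\sqrt{e_j}$. Hence $\log\max\{\frac12,c_j\}$ differs between the runs by at most $2p_j+\sqrt{8e_j}$.

For the leverage, (5) gives

$$
\tau_j'\le\tau_j\le(1+8\lambda)\tau_j',\qquad\tau_j-\tau_j'\le8\lambda f_j(M_i).
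$$

Thus $\log\max\{\frac12,\tau_j/\lambda\}$ differs by at most $\min\{8\lambda,16f_j(M_i)\}$. Altogether,

$$
\log^2(X_j'/X_j)\lesssim\lambda f_j(M_i)+e_j+p_j^2. \tag{10}
$$

**Step 3: summing the discrete choices.** For the screening coin of $j\neq i$, set $\zeta_{\rm fade}=L\log(X_j'/X_j)$ and $\zeta_{\rm stay}=0$. The log-likelihood ratio of its outcome $o$ is exactly

$$
\zeta_o+\log\mathbb E\,e^{-\zeta}, \tag{11}
$$

where the expectation is over this coin under $\mathbb P$.

For a draw, set $\zeta_o=L\log(Y_o'/Y_o)$ if $o\ne i$ and $Y_o'\ge Y'/2$, and set $\zeta_o=0$ otherwise. By (9), the remaining outcomes $o\ne i$ have $Y_o\le2Y'/3$. So the normalizing sums satisfy

$$
\frac{\sum_oY_o^L}{\sum_oY_o'^L}\le\mathbb E\,e^{-\zeta}+(n+1)(2/3)^L, \tag{12}
$$

where the expectation is over the draw under $\mathbb P$.

By (9) and (10), every $|\zeta_o|\lesssim L\sqrt\lambda$. For large $C_1$ this is at most $1/(4L)$. By (12), (T3) and (4), the product of the ratios of all visible draws is at most twice the product given by (11).

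Now sum $\zeta_o^2$ over the outcomes that actually occur. Only outcomes that start a record fading contribute. Apply Lemma D.2 once with $W=M_i$, and once with $W=g_ig_i^\top$ for each of the $T$ values of $g_i$. This gives

$$
\sum\zeta_o^2\lesssim L^2\lambda(1+L+LT)\lesssim\lambda L^4 .
$$

For large $C_1$ the sum is at most $1/(3L)$. By Lemma D.1, the terms (11) then sum to at most $2$, except with probability $e^{-L}$. This sum may include the draw of $i$, which was already counted in Step 1 and whose term is at least $-1/(4L)$. Step 3 therefore contributes a factor of at most $4e^2$.

**Step 4: Gaussian steps.** When "step" is drawn, (T3) gives $Y'\le2$. Let $\xi=\theta_{t+1}-\theta_t-s'$. Since $A\preceq A'$, the log-likelihood ratio is at most

$$
\frac12\log\frac{\det A'}{\det A}+\frac{\|s'-s\|_A^2}{2R_t^2}+\frac{\xi^\top A(s'-s)}{R_t^2}.
$$

By (5) and (6), the first two terms are $O(\lambda)$. The third is conditionally a centered Gaussian with variance $O(\lambda)$. Except with probability $e^{-L}$, the sum over all steps is $O(\lambda T+\sqrt{\lambda TL})\le1$.

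Multiplying the contributions gives $d\mathbb P/d\mathbb Q\le32e^5L\le5000L$. The exceptional probability is at most $\delta/(4n)+3e^{-L}\le\delta$. ∎

To deduce privacy, take two datasets that differ in record $i$, and condition on the subsampling of all other records. Let $P_0$ be the output law when $i$ is not kept. The two output laws are $(1-q)P_0+qP_1$ and $(1-q)P_0+qP_2$ for some $P_1,P_2$. By Proposition A.2, the first is at most $(1-q+5000Lq)P_0+\delta$ on every event. The second is at least $(1-q)P_0$. Since $5000Lq/(1-q)\le\varepsilon$, the algorithm is $(\varepsilon,\delta)$-private.

### A.3 Concentration that survives deletions

Fix a regular pair and a sample of size $1\le m\le n$. For $S\subseteq[m]$, write

$$
F_S(\theta)=\tfrac12\|\theta\|^2+\sum_{j\in S}\ell_j(\theta),\qquad A_S=I+\sum_{j\in S}M_j,\qquad\bar g_j=\nabla\ell_j(\bar\theta),\qquad\bar s_S=-A_S^{-1}\sum_{j\in S}\bar g_j .
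$$

Let $K=\max\{8,1/\beta\}$. Let $\nu\ge0$ be the least number for which the following statements hold.

- **(R1)** For all $S$ and $\theta$,
$$F_S(\theta)-F_S(\bar\theta)\ge\mu\|\theta-\bar\theta\|_{A_S}^2-\nu-KL|S^c|.$$
- **(R2)** For all distinct $j_1,\dots,j_k$, with $S_l=[m]\setminus\{j_1,\dots,j_{l-1}\}$,
$$\sum_{l\le k}\Big(\|\bar s_{S_l}\|_{M_{j_l}}^2+\|\bar g_{j_l}\|_{A_{S_l}^{-1}}^2\Big)\le\nu+KLk.$$
- **(R3)** Whenever $\|\theta-\bar\theta\|^2\le m$,
$$m\mathcal R(\theta)\le2\sum_j\min\{1,\|\theta-\bar\theta\|_{M_j}^2\}+\nu.$$

**Lemma A.3.** For an i.i.d. sample from $P^\star$, we have $\mathbb E\,\nu\lesssim m\,\mathrm{KL}(P^\star\|\bar P)+dL$.

*Proof.* By the Donsker–Varadhan inequality, it suffices to prove $\mathbb E\,e^{\nu/K}\le e^{O(dL)}$ for a sample from $\bar P$. We may treat the three statements separately.

*(R1).* Fix $S$ and let

$$
f(\theta)=\beta\sum_{j\in S}\big[\mu\|\theta-\bar\theta\|_{M_j}^2-\ell_j(\theta)+\ell_j(\bar\theta)\big]-\tfrac\beta4\|\theta\|^2 .
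$$

By (3), $\mathbb E\int e^f\le(4\pi/\beta)^{d/2}$. By (1),

$$
f(\theta+v)\ge f(\theta)+\langle\nabla f(\theta),v\rangle-\tfrac\beta2(1+n\Lambda)\|v\|^2.
$$

Integrating over $v$ gives $\mathbb E\,e^{\sup f}\le(2+2n\Lambda)^{d/2}\le e^{dL}$. Since $\mu\le1/8$ and $\|\bar\theta\|\le1$,

$$
\mu\|\theta-\bar\theta\|_{A_S}^2-F_S(\theta)+F_S(\bar\theta)\le f(\theta)/\beta+1 .
$$

Now sum over $S$, using $\sum_Se^{-L|S^c|}\le2$.

*(R2).* We use the method of mixtures (de la Peña et al., 2004). Fix the list. Reveal the records outside it one at a time, and then $j_k,\dots,j_1$.

Suppose $S^-$ has been revealed, $j$ is next, and $S=S^-\cup\{j\}$. Apply (2) to $-v$ and average over $v\sim\mathcal N(\bar s_{S^-},2A_{S^-}^{-1})$. This shows that

$$
\Big(\frac{\det A_{S^-}}{\det A_S}\Big)^{1/2}\exp\max_v\Big[-\langle\bar g_j,v\rangle-\tfrac14\|v\|_{M_j}^2-\tfrac14\|v-\bar s_{S^-}\|_{A_{S^-}}^2\Big]
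$$

has conditional expectation at most one.

Put $V(S)=\frac12\|\bar s_S\|_{A_S}^2$ and $Z_j=\|\bar s_S\|_{M_j}^2+\|\bar s_S-\bar s_{S^-}\|_{A_{S^-}}^2$. At $v=\bar s_S$, the bracket equals $V(S)-V(S^-)+Z_j/4$. Multiplying over all records, and using $V\ge0=V(\emptyset)$, gives $\mathbb E\exp(\sum_jZ_j/4)\le e^{dL/2}$.

Moreover, $\bar g_j=-M_j\bar s_S-A_{S^-}(\bar s_S-\bar s_{S^-})$. Cauchy–Schwarz then gives $\|\bar g_j\|_{A_S^{-1}}^2\le Z_j$. So the left side of (R2) is at most $2\sum_jZ_j$. Sum over all lists with weights $e^{-Lk}$, whose total is at most $2$.

*(R3).* For $Z\in[0,1]$ we have $\mathbb E\,e^{-Z}\le e^{-\mathbb EZ/2}$. Thus, for fixed $\theta$, the exponential of

$$
\tfrac m2\mathcal R(\theta)-\sum_j\min\{1,\|\theta-\bar\theta\|_{M_j}^2\}
$$

has expectation at most one. This expression is $3m\sqrt\Lambda$-Lipschitz in $\theta$. Sum over a $1/(m\sqrt\Lambda)$-net of the ball, which has at most $e^{dL}$ points. ∎

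### A.4 Accuracy

Let *phase $t$* be the period during which the current iterate is $\theta_t$. Put $E_t=\|\theta_t-\bar\theta\|_{A_S}^2$, where $S$ is the active set when $\theta_t$ is created.

**Lemma A.4.** If a typical run discards $k$ records, then $E_T+k\lesssim\nu+dL^7$.

*Proof.* Write $U=\nu+KLk$.

**Contraction.** Consider the Gaussian step of phase $t$, with active set $S$. No record is fading, so $A=A_S$ and $s=-A^{-1}\nabla F_S(\theta_t)$. Convexity and (1) give

$$
\|\theta_t+s-\bar\theta\|_A^2\le\|\theta_t-\bar\theta\|_A^2-2\big(F_S(\theta_t+s)-F_S(\bar\theta)\big).
$$

Deletions only decrease the norm. So (R1) implies $(1+2\mu)\|\theta_t+s-\bar\theta\|_A^2\le E_t+2U$. Add the noise, using (T4) and $\|x+y\|^2\le(1+\frac\mu2)\|x\|^2+(1+\frac2\mu)\|y\|^2$:

$$
E_{t+1}\le(1-\mu)E_t+2U+15dLR_t^2/\mu .
$$

Since $E_0\le e^L\le R_0^2$, induction gives

$$
E_t\le30dLR_t^2/\mu^2+2U/\mu. \tag{13}
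$$

**Records removed by draws.** Let their number be $k_{\rm draw}$. By (T1), each satisfies, when it is drawn,

$$
\frac14\le\frac{\|s\|_{M_j}^2}{R_t^2}+\frac{\|g_j\|_{A^{-1}}^2}{\lambda R_t^2}. \tag{14}
$$

Fix a phase. Convexity and (1) make the gradient of $\ell_j$ Lipschitz with respect to $\|\cdot\|_{M_j}$. That is, $g_j=\bar g_j+M_j^{1/2}y_j$ with $\|y_j\|\le\|\theta_t-\bar\theta\|_{M_j}$. A drawn record has $\tau_j\le2\lambda$, so

$$
\|g_j\|_{A^{-1}}^2\le2\|\bar g_j\|_{A^{-1}}^2+4\lambda\|y_j\|^2.
$$

Also $s=\bar s_S+\tilde s_S$, where $\tilde s_S$ attains

$$
\tilde V(S)=\min_v\Big\{\|\theta_t+v\|^2+\sum_{j\in S}\|y_j+M_j^{1/2}v\|^2\Big\}.
$$

The function $\tilde V$ is nonnegative and increasing in $S$. At the start of the phase it is at most $2E_t+2$. Removing $j$ decreases it by at least $\|y_j+M_j^{1/2}\tilde s_S\|^2$. Summing over the records drawn in this phase therefore gives

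$$
\sum\big(\|\tilde s_S\|_{M_j}^2+\|y_j\|^2\big)\lesssim E_t+1 .
$$

To bound the terms involving $\bar s_S$ and $\bar g_j$, apply (R2) to the list of all discarded records, in the order in which they began fading. Summing (14) and using (13) gives

$$
k_{\rm draw}\lesssim\sum_{t<T}\frac{E_t+1}{R_t^2}+\frac U{\lambda R_T^2}\lesssim dL^2+\frac{\nu+Lk}{C_2L}. \tag{15}
$$

**Records removed by screening.** By (T1), each has $\tau_j>\lambda/2$ or $c_j>1/2$.

Halving the weights of a set $J$ of previously active records lowers $\log\det A$ by at least $\frac12\sum_{j\in J}\tau_j$. The total decrease is at most $dL$. So at most $4dL/\lambda$ records are of the first kind.

Each record draw adds at most $\|v\|_A^2\le1$ to $\sum_jc_j$. So at most $2k_{\rm draw}$ records are of the second kind.

Thus $k\le4dL/\lambda+3k_{\rm draw}$. For large $C_2$, the term in (15) involving $k$ can be absorbed, leaving $k\lesssim dL/\lambda+\nu/L$. Substituting into (13) gives $E_T\lesssim\nu+dL^2/\lambda\lesssim\nu+dL^7$. ∎

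### A.5 Completing the proof

Consider a typical run. If $E_T\le m$, then (R3) applies and gives $m\mathcal R(\theta_T)\le2(E_T+k)+\nu$. Otherwise $m\mathcal R(\theta_T)\le m<E_T$. In both cases, Lemma A.4 gives $m\mathcal R(\theta_T)\lesssim\nu+dL^7$.

Given $m$, the subsample is i.i.d. from $P^\star$. Lemma A.3, the bound on atypical runs and $\mathcal R\le1$ imply

$$
\mathbb E[\mathcal R(\hat\theta)\mid m]\lesssim\mathrm{KL}(P^\star\|\bar P)+\frac{dL^7}{m+1}.
$$

This also holds for $m=0$. Finally, $\mathbb E[1/(m+1)]\le1/(qn)\lesssim L/(\varepsilon n)$. ∎

## B Proof of Theorem 3.1

We extend the log-loss beyond the range of bounded logits so that (1)–(3) hold on all of $\mathbb R^d$.

**The loss.** Let $\Psi$ equal $e^x$ on $[-2b,2b]$, continued on each side by its second-order Taylor polynomial. Then $e^{-2b}\le\Psi''\le e^{2b}$. At a given history, write $\mathbb E_0$ for expectation over $a\sim\pi^{\rm ref}$, and put $u(a)=\langle\theta,\phi(z_{<h},a)\rangle$. Define

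$$
\Phi(u)=\min_{c\in\mathbb R}\{c-1+\mathbb E_0\Psi(u-c)\},\qquad\ell_z(\theta)=\sum_{h}\Big[\Phi(u)-u(a_h)+(|u(a_h)|-b)_+^2\Big],
$$

$$
M(z)=\kappa\sum_h\Big[\mathbb E_0\,\phi\phi^\top+\phi(z_{<h},a_h)\phi(z_{<h},a_h)^\top\Big],\qquad\kappa=6e^{2b}.
$$

The loss is convex and differentiable, and its gradient requires one monotone scalar equation per token. Keeping $c$ fixed and using $\Psi''\le e^{2b}$ proves (1). We may take $\Lambda=2\kappa HB^2$.

Fix $\bar\theta\in\Theta$. Write $\bar\pi=\pi_{\bar\theta}$ and $\bar P=P^{\bar\pi}$, and let $\bar u$ be the logits of $\bar\theta$. The minimizer at $\bar u$ is $c=\log\mathbb E_0e^{\bar u}\in[0,b]$. Hence $\nabla\Phi(\bar u)=\bar\pi$ and $\bar\pi\le e^b\pi^{\rm ref}$.

For a direction $v$, put $\Delta(a)=\langle v,\phi(z_{<h},a)\rangle$ and $\sigma^2=\mathbb E_0\Delta^2$. Then $\mathbb E_0\Delta=0$ and $\mathbb E_{\bar\pi}\Delta^2\le e^b\sigma^2$.

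**Condition (2).** The quantity $\langle v,\nabla\ell_z(\bar\theta)\rangle$ is the sum of the martingale differences $\xi=\mathbb E_{\bar\pi}\Delta-\Delta(a_h)$. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives

$$
\mathbb E_{\bar\pi}\exp\big(\xi-\tfrac12\xi^2-\tfrac12\mathbb E_{\bar\pi}\xi^2\big)\le1 .
$$

Moreover,

$$
\tfrac12(\xi^2+\mathbb E_{\bar\pi}\xi^2)\le\Delta(a_h)^2+\tfrac32e^b\sigma^2\le\tfrac\kappa4\big(\Delta(a_h)^2+\sigma^2\big).
$$

Iterating over $h$ proves (2).

**Condition (3).** Set $\beta=e^{-3b}/20$ and $\mu=\beta/\kappa$. Since $\Psi''\ge e^{-2b}$ and $\mathbb E_0\Delta=0$, the excess loss $\mathcal E$ of a token $a$ satisfies

$$
\mathcal E\ge\tfrac12e^{-2b}\sigma^2+\mathbb E_{\bar\pi}\Delta-\Delta(a)+(|\Delta(a)|-2b)_+^2 .
$$

We claim that, for all real $x$,

$$
\exp\big(\beta[x+\beta x^2-(|x|-2b)_+^2]\big)\le1+\beta x+9\beta^2x^2 .
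$$

If $|x|\le1/\beta$, drop the last term in the exponent and use $e^y\le1+y+2y^2$ for $|y|\le2$. If $|x|>1/\beta\ge8b$, the left side is at most one and the right side is at least one. This proves the claim.

It follows that

$$
\mathbb E_{\bar\pi}\exp\big(\beta[\beta(\sigma^2+\Delta(a)^2)-\mathcal E]\big)\le\exp\Big(\beta\sigma^2\big[\beta+9\beta e^b-\tfrac12e^{-2b}\big]\Big)\le1 .
$$

Iterating over $h$ proves (3).

**From $\mathcal R$ to Hellinger distance.** Take $v=\hat\theta-\bar\theta$. Clipping moves each logit closer to $\bar u$. Any logits in $[-b,b]$ give a density at most $e^{2b}$ relative to $\pi^{\rm ref}$. Taylor's theorem for the log-partition function therefore bounds the token-level $\mathrm{KL}(\bar\pi\|\tilde\pi_{\hat\theta})$ by $\frac12e^{2b}\sigma^2$.

These terms sum to at most $\|\hat\theta-\bar\theta\|_{M(z)}^2$. Lemma D.3 and the triangle inequality give

$$
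D_{\mathrm H}^2(P^{\pi^\star},P^{\tilde\pi_{\hat\theta}})\le2\,\mathrm{KL}(P^{\pi^\star}\|\bar P)+36\,\mathcal R(\hat\theta).
$$

Apply Theorem 3.2 and take the infimum over $\bar\theta\in\Theta$. ∎

## C Proof of Theorem 4.1 (Main Lower Bound)

Let $\omega=\min\{1/d,\,1/(6\varepsilon n)\}$. Prompts $1,\dots,d$ each have probability $\omega$, and prompt $0$ has the remaining mass. Tokens are $\pm1$ and the reference policy is uniform.

At prompt $j\ge1$, set $\phi(z_{<h},a)=a\sqrt{d/H}\,e_j$. At prompt $0$, set $\phi=0$. Let $\Theta=[-d^{-1/2},d^{-1/2}]^d$, so that Assumption 1 holds. Draw $\theta$ uniformly from the vertices of $\Theta$.

At prompt $j$, the two possible sequence laws have Hellinger affinity $\cosh(H^{-1/2})^{-H}\le2/3$. Their squared Hellinger distance is thus at least $2/3$. Estimate the sign of $\theta_j$ by whichever law is closer to the learned one. A wrong estimate forces a conditional squared Hellinger error of at least $1/6$.

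Flipping $\theta_j$ changes at most $n\omega$ records in expectation, under the natural coupling. Changing one record moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The two output laws are therefore within $3\varepsilon n\omega\le1/2$, and each sign is wrong with probability at least $1/4$. The expected error is at least $d\omega/24$. ∎

## D Technical Tools

**Lemma D.1 (Small adaptive tilts).** At each step of a finite process, let the past determine a law $p$ and a function $\zeta$ with $|\zeta|\le1/(4L)$, where $L\ge1$. Let the outcome $o$ be drawn from $p$. With probability at least $1-e^{-L}$,

$$
\sum\big(\zeta_o+\log\mathbb E_pe^{-\zeta}\big)\le1+3L\sum\zeta_o^2 .
$$

*Proof.* For $|x|\le1/4$, we have $e^{x-3x^2}\le1+x-x^2$ and $e^{-x}\le1-x+x^2$. Hence

$$
\mathbb E_p\big[e^{L\zeta-3L^2\zeta^2}\big]\,\big(\mathbb E_pe^{-\zeta}\big)^L\le\exp\big((L-L^2)\mathbb E_p\zeta^2\big)\le1 .
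$$

Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma D.2 (Telescoping).** Fix $W\succeq0$ and any transcript of PEEL. The numbers $f_j(W)$, evaluated in the rounds where the records $j\ge1$ start fading, sum to at most $3L$.

*Proof.* Assume $W\ne0$. In a given round, let $G\preceq A$ be the sum of the matrices of the records that start fading, and let $f\le1$ be the sum of their $f_j(W)$. The next matrix is at most $A-G/2$, so its inverse is at least $A^{-1}+\frac12A^{-1}GA^{-1}$.

Thus $\log\operatorname{tr}(WA^{-1})$ increases by at least $\log(1+f/2)\ge f/3$. Its total increase is at most $L$, because $I\preceq A\preceq e^LI$. ∎

**Lemma D.3 (Stopped chain rule).** For policies $\bar\pi$ and $\pi$, let $k_h=\mathrm{KL}(\bar\pi(\cdot\mid z_{<h})\,\|\,\pi(\cdot\mid z_{<h}))$ and $r=\mathbb E_{P^{\bar\pi}}\min\{1,\sum_hk_h\}$. Then $D_{\mathrm H}^2(P^{\bar\pi},P^\pi)\le18r$.

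*Proof.* Stop just before the first token $h$ for which $\sum_{l\le h}k_l>1$. Let $Q$ follow $\pi$ until then, and $\bar\pi$ afterwards. The KL chain rule gives $D_{\mathrm H}^2(P^{\bar\pi},Q)\le\mathrm{KL}(P^{\bar\pi}\|Q)\le r$.

Stopping has probability at most $r$ under $P^{\bar\pi}$. It therefore has probability at most $2r+2D_{\mathrm H}^2(P^{\bar\pi},Q)\le4r$ under $Q$. The laws $Q$ and $P^\pi$ agree on sequences that never stop, so $D_{\mathrm H}^2(Q,P^\pi)\le8r$. The triangle inequality gives the bound $2r+16r$. ∎

## E Limitations

The constants in Theorem 3.1 are exponential in the logit bound. The output is a linear model with clipped logits, and its parameter need not lie in $\Theta$. Optimality is claimed for squared Hellinger error; the implied total variation bound need not be optimal for small $\varepsilon$. We have not optimized the logarithmic factors or the running time, and we do not analyze finite-precision implementations.
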